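# From Input Shapes to Treewidth: A Decidable Trichotomy for Inferring Shapes of Query Results under Counting SHACL Schemas

Claude

*Autonomous unpublished manuscript*

## Abstract

A developer who runs a SPARQL `CONSTRUCT` query on graphs that conform to a SHACL schema wants to know which shapes all results satisfy. Existing methods restrict the query and the output shapes to small fragments. In this paper, we determine which input schemas make such restrictions unnecessary. We consider finite graphs, input schemas in the description logic $\mathcal{ALCOIQ}$, and queries and output shapes definable in monadic second-order logic. Queries create no new nodes, and may read any concept name but only a given set of roles. We prove that every schema with such a set of roles falls into one of three cases, and that the case is computable. If the valid graphs have bounded treewidth on these roles, then output shapes are decidable, and optimal cardinality bounds and the worst-case fraction of conforming targets are computable. If they have only bounded local treewidth, the first two tasks remain solvable for queries and shapes of bounded radius. However, the fraction cannot be approximated even for these, and output shapes with cardinalities are undecidable for disconnected conjunctive queries. In the remaining case, one fixed shape with cardinalities is undecidable already for tree-shaped conjunctive queries.

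## 1 Introduction

SHACL shapes tell a developer what a graph looks like. Once the graph has passed through a `CONSTRUCT` query, or a pipeline of such queries, a new description is needed. Seifer et al. [19] pose the problem of deriving it from the input shapes and the query alone, and give an incomplete algorithm for conjunctive queries and shapes without cardinalities.

Applications use much more than this. Queries contain optional parts, negation and property paths, and shapes contain cardinalities and references to other shapes. With these features the general problem is undecidable. But a developer has one particular input schema, and a query that reads a few of its roles. The relevant question is whether exact inference is possible for *that* schema.

In this paper, we answer this question for every input schema built from Boolean operators, qualified cardinalities, inverse roles and constants. The answer depends only on the treewidth of the valid finite graphs, restricted to the roles that the query may read. Queries may also read arbitrary concept names.

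| Task | Bounded treewidth | Only bounded local treewidth | Otherwise |
|---|---|---|---|
| Output shapes and optimal cardinalities | computable | uncomputable | uncomputable |
| The same, for local queries and shapes | computable | computable | uncomputable |
| Worst-case fraction of conforming targets, local or not | computable | not approximable | not approximable |

Each negative entry holds for *every fixed* schema in its column, and we give an algorithm that finds the column. The main step is a pumping argument. If a schema admits graphs of unbounded treewidth, then its valid graphs contain arbitrary finite systems of permutations, encoded by paths of fixed length that a conjunctive query can follow.

**Outline.** Section 2 fixes the languages, and Section 3 states the problems and the main theorem. Section 4 classifies input schemas. Sections 5 and 6 give the algorithms and the lower bounds. Section 7 reviews related work and Section 8 concludes. All proofs are in Appendix A.

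## 2 Foundations

We use description logic terminology [2, 19]: classes are *concept names* $A,B$, properties are *role names* $p,r$, and nodes are *individual names* $a,b$. A *role* $\rho$ is a role name $p$ or its inverse $p^-$.

### 2.1 Graphs and Input Schemas

A *graph* $G$ is a finite nonempty set of nodes with finitely many assertions $a{:}A$ and $(a,b){:}p$ over them. We read it as a finite structure, and write $(a,b){:}p^-$ for $(b,a){:}p$. If $(a,b){:}\rho$ holds, then $b$ is a *$\rho$-neighbour* of $a$.

**Definition 1 (Counting Schema).** *Concepts* are given by
$$C ::= \top \mid A \mid \{a\} \mid \neg C \mid C\sqcap C \mid {\geq}n\,\rho.C ,$$
where ${\geq}n\,\rho.C$ holds at the nodes with at least $n$ $\rho$-neighbours in $C$. We use $\sqcup$, $\exists$, $\forall$ and ${\leq}n$ as abbreviations. A *counting schema* $S$ is a finite set of inclusions $C\sqsubseteq C'$. A graph is *valid* for $S$ if the individual names of $S$ are among its nodes and it satisfies all inclusions.

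A *scope* $\tau$ is a finite set of role names. The simple undirected graph $G_\tau$ joins two distinct nodes if an assertion with a role name in $\tau$ does. The *$k$-ball* of $a$ is the set of nodes at distance at most $k$ from $a$ in $G_\tau$. The treewidth of a ball is that of the subgraph of $G_\tau$ it induces.

### 2.2 Queries and Output Shapes

**Definition 2 (Query, Shape).** A *query* $q$ with scope $\tau$ defines each of finitely many output concept names by a formula $\theta(x)$, and each of finitely many output role names by a formula $\theta(x,y)$. The formulas are in monadic second-order logic (MSO). They may use equality, any concept names, nominals $\{a\}$ as unary predicates, and the role names in $\tau$. The *result* $q(G)$ has the nodes of $G$ and the assertions so defined.

A *shape* $\psi\sqsubseteq\phi$ is a pair of unary MSO formulas over the output names and nominals. It holds in a graph if every *target*, that is, every node satisfying $\psi$, satisfies $\phi$.

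Queries are closed under composition, so a pipeline is again a query. They include `CONSTRUCT` queries with joins, `UNION`, `OPTIONAL`, negation, equality filters and property paths, provided that predicates and classes are constants and the template has no blank nodes (cf. [11]). Shapes include nested SHACL constraints with cardinalities, paths, equality and disjointness, as well as recursion under the supported-model semantics.

A *simple conjunctive `CONSTRUCT` query* (SCCQ) [19] has the form $H\leftarrow P$ for finite sets of atoms $H$ and $P$. Its result consists of the instances of the template $H$ under all matches of the pattern $P$.

**Definition 3 (Locality).** A formula $\theta(x,y)$ is *$k$-local* if, in every graph, $\theta(a,b)$ holds exactly when $b$ lies in the $k$-ball of $a$ and $\theta(a,b)$ holds in the subgraph induced by that ball. Unary formulas are treated likewise. A query or shape is *local* if it is given with a number $k\geq1$ for which all its formulas are $k$-local. For shapes, balls are taken along the output roles.

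SCCQs with a connected pattern and no individual names are local. So are all concepts of Definition 1.

### 2.3 Results Used

Fix finitely many unary predicates. The *census* of a finite structure lists, for each set of these predicates, how many elements satisfy exactly the predicates in that set. A *linear* set has the form $v_0+\mathbb N v_1+\dots+\mathbb N v_n$ with vectors of natural numbers $v_i$, and a *semilinear* set is a finite union of linear sets. Semilinear sets are effectively closed under all operations definable in Presburger arithmetic.

**Fact 1** ([10, Theorem 2.1], in the many-sorted form noted there). The censuses of the finite models of a given sentence of $\mathrm C^2$, two-variable logic with counting, form a computable semilinear set.

**Fact 2** ([6], see also [7]). Given an MSO sentence and a number $w$, the censuses of its finite models of treewidth at most $w$ form a computable semilinear set.

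**Fact 3** (from the grid theorem [17]). There is a computable function $g$ such that every graph of treewidth greater than $g(n)$ has a subgraph with all degrees in $\{2,3\}$ and more than $n$ vertices of degree 3.

**Fact 4** ([9]). Given finitely many tiles and the forbidden horizontal and vertical pairs, it is undecidable whether some torus $\mathbb Z_n^2$ can be tiled.

A *subgroup test* over $m$ generators is a finite list of checks with positive rational probabilities summing to 1. A check consists of a finite set $\Omega$ of reduced words of the free group and a family of accepted subsets of $\Omega$. Given $m$ permutations of a finite nonempty set $X$, a point $x$ *passes* the check if $\{w\in\Omega : w(x)=x\}$ is accepted. The *sofic value* of the test is the supremum, over all such systems of permutations, of the probability that a uniformly random point passes a random check.

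**Fact 5** ([4, Theorems 7.3 and 7.4], [5]). From a Turing machine one can compute a subgroup test and a rational $\lambda\in(0,1)$ such that the sofic value is 1 if the machine halts, and at most $1-\lambda$ otherwise.

## 3 Formal Problem Statement

Fix a counting schema $S$ and a scope $\tau$. An *output graph* of a query $q$ with scope $\tau$ is a graph $q(G)$ where $G$ is valid for $S$. The first problem below is that of [19], for our larger languages. The other two are quantitative.

> **Problem IsOutputShape**
> *Input:* A query $q$ and a shape $s$.
> *Output:* Whether $s$ holds in every output graph.

> **Problem OutputBounds**
> *Input:* A query $q$, an output role $\rho$, and formulas $\psi,\phi$ as in a shape.
> *Output:* The minimum and the supremum of the number of $\rho$-neighbours satisfying $\phi$, over all nodes satisfying $\psi$ in all output graphs, or the answer that there is no such node.

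> **Problem OutputConfidence**
> *Input:* A query $q$ and a shape $s=\psi\sqsubseteq\phi$.
> *Output:* The infimum $\gamma(q,s)$, over all output graphs, of the fraction of targets that satisfy $\phi$. A graph without targets has fraction 1, and $\inf\emptyset=1$.

An instance is *local* if its query and its formulas are.

**Definition 4 (Tameness).** The pair $(S,\tau)$ is *tame* if the graphs $G_\tau$, for valid $G$, have bounded treewidth. It is *locally tame* if, for each $k$, the $k$-balls of valid graphs have bounded treewidth. It is *wild* if it is not locally tame.

**Example 1.** Let $\tau=\{p,r\}$ and consider three schemas.

- $S_1=\{\top\sqsubseteq{\leq}1\,p.\top\sqcap{\leq}1\,r.\top\}$ may describe orders with at most one customer and one product. It is wild, because subdivided complete bipartite graphs are valid. With scope $\{p\}$ it is tame.
- $S_2=S_1\cup\{\top\sqsubseteq\forall r.(\{a\}\sqcup\{b\})\}$ is tame. After deleting $a$ and $b$, each component has at most one cycle.
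- $S_3=S_1\cup\{\top\sqsubseteq\exists p^-.\top\sqcap\exists r^-.\top\}$ states no bound on incoming edges. In a finite graph, however, it forces $p$ and $r$ to be permutations, so it is locally tame. It admits all toroidal grids, so it is not tame.

For the query $\{(x,z){:}d\}\leftarrow\{(y,x){:}p,\ (y,z){:}r\}$, the optimal bounds on the number of $d$-neighbours of a node are $(0,\infty)$, $(0,2)$ and $(1,1)$, respectively.

**Theorem 1.** *Given a counting schema $S$ and a scope $\tau$, one can decide which of the following cases applies.*

1. *$(S,\tau)$ is tame. Then all three problems are computable, and $\gamma(q,s)$ is rational.*
2. *$(S,\tau)$ is locally tame but not tame. Then IsOutputShape and OutputBounds are computable on local instances, but not on all instances whose query is an SCCQ.*
3. *$(S,\tau)$ is wild. Then IsOutputShape and OutputBounds are uncomputable even on local instances whose query is an SCCQ with a tree-shaped pattern.*

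*In cases 2 and 3, for every $\varepsilon\in(0,1)$, no algorithm distinguishes $\gamma(q,A\sqsubseteq B)=0$ from $\gamma(q,A\sqsubseteq B)\geq1-\varepsilon$ for local first-order queries $q$.*

The algorithms are uniform in $S$ and $\tau$. The lower bounds hold for each fixed pair, and use queries that read concept names not occurring in $S$.

## 4 Classifying Input Schemas

Treewidth cannot be expressed in $\mathrm C^2$. We therefore replace it by a witness that is defined through degrees alone.

### 4.1 Frames

**Definition 5 (Frame).** A *frame* in a graph $G$ is a tuple $(F,W,D,M)$ such that:

1. $F$ is a subgraph of $G_\tau$ with all degrees in $\{2,3\}$. Its vertices of degree 3 are *forks*.
2. $M\subseteq W$ are sets of nodes, and $D$ is a set of directed edges of $G_\tau$ between nodes of $W$.
3. Nodes of $W$ have at most one incoming $D$-edge, and nodes of $M$ have none.
4. A node of $W$ has no outgoing $D$-edge if it is a fork, and exactly one otherwise.

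The nodes of $M$ are *marked*, and $|M|$ is the *weight* of the frame. The frame is *anchored* if some node, its *hub*, is adjacent in $G_\tau$ to all marked nodes.

By condition 3, the walk along $D$ from a marked node never repeats a node. As the graph is finite, it ends in a fork. Thus every marked node is connected to a component of $F$ with more edges than vertices, although the definition does not mention connectivity.

**Proposition 1.** *The weights of the frames in valid graphs form a semilinear set computable from $S$ and $\tau$. The same holds for anchored frames.*

**Proposition 2.** *If all frames in $G$ have weight at most $b$, then $G_\tau$ has treewidth at most $g(b)$. If all anchored frames in $G$ have weight at most $b$, then every $k$-ball has treewidth at most $g(1+b+\dots+b^k)$.*

### 4.2 Pumping Valid Graphs

For a single graph, the converse of Proposition 2 fails: many disjoint copies of $K_4$ form a heavy frame of treewidth 3. But a counting schema that admits arbitrarily heavy frames also admits graphs in which the forks are connected in far more complicated ways.

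A *path pattern* $\Pi(x,y)$ is a set of role atoms forming a path of distinct variables from $x$ to $y$, together with concept atoms on these variables.

**Proposition 3.** *Fix $(S,\tau)$ such that valid graphs have frames of unbounded weight. For each $m\geq2$ one can compute path patterns $\Pi_1,\dots,\Pi_m$, over $\tau$ and concept names not in $S$, with the following property. For all permutations $\pi_1,\dots,\pi_m$ of a finite nonempty set $X$, there is a valid graph $G$ containing a copy of $X$ among its nodes such that:*

1. *$\Pi_i$ defines in $G$ exactly the relation $\{(x,\pi_i(x)) : x\in X\}$.*
2. *The simple graph on $X$ that joins each $x$ to all $\pi_i(x)\neq x$ is a minor of $G_\tau$.*

*If anchored frames have unbounded weight, there are also a role $\rho_0$ over $\tau$ and a number $k$, both independent of $X$ and the permutations, such that:*

3. *Some node $h$ of $G$ has all of $X$ among its $\rho_0$-neighbours, and the minor in (2) lies in the $k$-ball of $h$.*

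Take for $\pi_1,\pi_2$ the two shifts of $\mathbb Z_n^2$. The minor then contains the $n\times n$ grid, whose treewidth grows with $n$. With Propositions 1 and 2, this gives the classification.

**Corollary 1.** *$(S,\tau)$ is tame if and only if frames in valid graphs have bounded weight. It is locally tame if and only if anchored frames do. Hence Algorithm 1 is correct, and treewidth bounds are computable in both cases.*

> **Algorithm 1** Classify$(S,\tau)$
> 1. Compute the two sets of weights from Proposition 1.
> 2. If the set for all frames is finite, return *tame*.
> 3. If the set for anchored frames is finite, return *locally tame but not tame*.
> 4. Return *wild*.

## 5 Computing Output Shapes for Tame Schemas

For a formula $\theta$ over the output names, let $\theta^q$ result from replacing each name by its definition in $q$. Then $\theta$ holds in $q(G)$ exactly when $\theta^q$ holds in $G$.

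**Lemma 1.** *If $q$ is $k$-local and $\theta$ is $l$-local, then $\theta^q$ is $k(l+1)$-local.*

Each of our problems thus asks about counts of nodes in valid input graphs. These graphs may have unbounded treewidth outside the scope or outside a ball, and that part still matters, as schema $S_3$ shows. We treat the two parts by Facts 2 and 1, respectively.

**Proposition 4.** *Let $\theta_1(x,y),\dots,\theta_n(x,y)$ be MSO formulas with role names from $\tau$. Suppose that $(S,\tau)$ is tame, or that it is locally tame and the formulas are $k$-local for a given $k\geq1$. Then the vectors*
$$\big(\,|\{b : G\models\theta_i(a,b)\}|\,\big)_{i\leq n},\qquad G\text{ valid},\ a\text{ a node of }G,$$
*form a computable semilinear set.*

This yields the algorithms of Theorem 1. It also solves the problem OutputShapes of [19] with number restrictions added. Call a shape *flat* if its target is $A$ or $\exists\rho.\top$, and its constraint is $A$, $\forall\rho.A$, ${\geq}n\,\rho.E$ or ${\leq}n\,\rho.E$, where $E$ is $\top$ or a concept name. There are infinitely many flat shapes over the output names, so filtering candidates does not suffice.

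**Corollary 2.** *Let $(S,\tau)$ be tame, or let it be locally tame and $q$ local. One can compute a finite set of flat shapes that hold in all output graphs and entail every flat shape over the output names that does.*

## 6 Limits of Inference for Other Schemas

One output shape serves for all schemas. Let $s^*$ be $\mathit{Root}\sqsubseteq\exists u.\neg\mathit{Ok}$, where
$$\mathit{Ok}=\mathit{Tiled}\sqcap\neg\mathit{Bad}\sqcap\exists p_1.\top\sqcap\exists p_2.\top\sqcap{\leq}1\,d.\top\sqcap{\leq}1\,e.\top .$$

**Proposition 5.** *If $(S,\tau)$ is not tame, it is undecidable whether $s^*$ holds in all output graphs of a given SCCQ whose pattern is a forest. If $(S,\tau)$ is wild, this holds for patterns that are trees. The queries contain no individual names.*

Composing such a query with one that puts the violating nodes into $A$ and leaves $B$ empty gives the same result for first-order queries and the shape $A\sqsubseteq B$.

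One might hope that a statistical guarantee is easier to obtain than an exact one. For local instances in case 2 of Theorem 1, the opposite is true. We can decide whether *all* targets always conform. We cannot tell a query for which 99% always conform from one for which the fraction comes arbitrarily close to zero.

**Proposition 6.** *Let $(S,\tau)$ not be tame, and let $\varepsilon\in(0,1)$ be rational. From a Turing machine one can compute a local first-order query $q$ such that $\gamma(q,A\sqsubseteq B)=0$ if the machine halts, and $\gamma(q,A\sqsubseteq B)\geq1-\varepsilon$ otherwise.*

## 7 Related Work

Seifer et al. [19] introduce shape inference for `CONSTRUCT` queries, and later transfer their method to property graphs [20]. Boneva et al. [3] decide type checking and compute target schemas for transformations given by acyclic conjunctive path queries, under schemas with participation constraints. Without cardinalities, checking nested shapes against conjunctive queries can be expressed in the decidable unary negation fragment [21]. Alon et al. [1] study type checking for XML views of relational data. Satisfiability and containment of SHACL fragments are studied in [15, 16]. These works vary the *languages*, whereas we classify the individual input schemas.

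Seese [18] shows that every graph class of unbounded treewidth has an undecidable MSO theory if sets of edges may be quantified. This does not give our lower bounds, which need only first-order formulas. For instance, the cliques have unbounded treewidth and a decidable first-order theory, even with unary labels. Proposition 3 shows that a counting schema never defines such a class. Lozin and Razgon [13] characterize bounded treewidth for a different kind of specification, namely finitely many forbidden induced subgraphs.

The closest predecessor of Section 5 is the work of Kotek, Veith and Zuleger [12]. They decide finite satisfiability of a $\mathrm C^2$ sentence together with an MSO sentence about a part of given treewidth. Once Corollary 1 supplies the width, the decidable cases of IsOutputShape also follow from their theorem. We use their idea of letting the two parts share only unary predicates, and keep track of censuses to obtain bounds and confidences.

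Balancing edge counts by linear equations is standard in finite model reasoning [10, 14], and the lifts in our pumping argument are those of Gross and Tucker [8]. The hardness in Proposition 6 comes from the refutation of the Aldous–Lyons conjecture [4, 5]. We add the amplification of the gap and the transfer to every schema that is not tame.

## 8 Concluding Remarks

For counting schemas, bounded treewidth is exactly the condition under which shape inference is possible for all MSO-definable queries and shapes. Bounded local treewidth plays the same role for local ones. Both conditions can be checked from the schema and the scope, before any query is written.

**Limitations.** (1) We prove computability and give no complexity bounds. (2) Input schemas contain no path expressions or property-pair constraints, and we do not treat blank nodes in templates, aggregation or comparisons of literals. (3) The lower bounds rely on concept names that the schema leaves unconstrained. (4) Many pairs are wild, including every Simple SHACL schema of [19] with a nonempty scope. For these, Theorem 1 shows that restricting the languages is unavoidable.

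**Future Work.** It would be useful to know the complexity of the classification, and whether unrestricted queries on tame roles can be combined with conjunctive patterns on the remaining roles.

## A Proofs

Assertions whose role name occurs neither in $S$ nor in $\tau$ affect nothing, and we discard them.

### A.1 Proof for Proposition 1

Represent the nominals of $S$ by pairwise disjoint unary predicates with one element each. The standard translation turns $S$ into a $\mathrm C^2$ sentence.

Add binary predicates for $D$ and for the edges of $F$, and unary predicates for $W$ and $M$. Each condition of Definition 5 concerns one pair of nodes or counts neighbours of one node, so it is expressible in $\mathrm C^2$. For anchored frames, add a predicate with exactly one element, which must be adjacent to all nodes of $M$. Fact 1 now gives the possible values of $|M|$. ∎

### A.2 Proof for Proposition 2

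If $G_\tau$ has treewidth above $g(b)$, Fact 3 gives a subgraph $F$ with more than $b$ forks. Taking the forks as $M=W$, and $D=\emptyset$, gives a frame of weight above $b$.

Suppose the $k$-ball of a node $a$ has treewidth above $g(n)$, where $n=1+b+\dots+b^k$. It contains a subgraph $F$ with degrees in $\{2,3\}$ and more than $n$ forks. Take a breadth-first tree of the ball rooted at $a$, and keep only the forks and their ancestors. This tree has depth at most $k$ and more than $n$ nodes, so some node $h$ has more than $b$ children.

From each child of $h$, descend until a fork is first reached, which may be the child itself. These paths are disjoint. Let $W$ be their nodes, $D$ their edges directed downwards, and $M$ the children of $h$. This is a frame of weight above $b$ with hub $h$. ∎

### A.3 Proof for Proposition 3

Take valid graphs $G_1,G_2,\dots$ with frames of strictly increasing weight, anchored ones in the anchored case. Delete all assertions of concept names not in $S$. Let $\kappa$ be at least 5 and at least every number in $S$. We repeatedly use that a sequence of natural numbers has a constant or strictly increasing subsequence.

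**Step 1: Colours.** The *colour* of a node records which subconcepts of $S$ it satisfies and whether it is the hub. Pass to a subsequence in which the number of nodes of each colour is constant or strictly increasing. Call the increasing colours *common*. Split each constant colour into *private* colours, so that every private colour has exactly one node in every $G_i$. The hub and all nodes named in $S$ have private colours.

**Step 2: Ports and types.** For each pair of nodes joined in $F$ or $D$, choose one $\tau$-assertion on that pair and call it a *frame assertion*. All other role assertions are *plain*.

An assertion $(a,b){:}p$ has two *ports*: one at $a$ with role $p$ leading to $b$, and one at $b$ with role $p^-$ leading to $a$. The *kind* of a port at $a$ leading to $b$ records its role, the colours of $a$ and $b$, and whether the assertion is plain. For a frame assertion it also records whether $\{a,b\}\in F$, whether $(a,b)\in D$, and whether $(b,a)\in D$. A kind $\sigma$ determines the kind $\bar\sigma\neq\sigma$ of the other port. A kind is *internal* if both its colours are common.

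The *type* $t$ of a node of common colour records its colour, whether it lies in $W$ and in $M$, and for each kind $\sigma$ the number $t(\sigma)$ of its ports of that kind, capped at $\kappa$. There are finitely many kinds and types.

Let $x_i(t)$ be the number of nodes of type $t$ in $G_i$. For internal $\sigma$, let $s_i(\sigma)$ be the total number of ports of kind $\sigma$ lost by capping. There are as many ports of kind $\sigma$ as of kind $\bar\sigma$, so
$$\sum_t x_i(t)\,t(\sigma)+s_i(\sigma)=\sum_t x_i(t)\,t(\bar\sigma)+s_i(\bar\sigma).\tag{1}$$

Pass to a subsequence in which every $x_i(t)$ and every $s_i(\sigma)$ is constant or strictly increasing. The differences $y=x_2-x_1$ and $s=s_2-s_1$ are nonnegative and also satisfy (1). Moreover, $y(t)>0$ exactly if $x_i(t)$ is unbounded. The weights are unbounded and the number of private nodes is fixed, so $y(t)>0$ for some marked type $t$.

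**Step 3: A gadget.** Create $y(t)$ new vertices of each type $t$, each with $t(\sigma)$ ports of kind $\sigma$. For each pair $\{\sigma,\bar\sigma\}$ of internal kinds, match as many ports of kind $\sigma$ as possible with ports of kind $\bar\sigma$. Each matched pair is a directed edge labelled by a role name. This gives a multigraph $K_0$, possibly with loops and unmatched ports.

Call a kind *saturated* if some node of some $G_i$ has more than $\kappa$ ports of that kind.

*If a port of kind $\sigma$ is unmatched, then $\bar\sigma$ is saturated.* For internal $\sigma$, we have $\sum_t y(t)t(\sigma)>\sum_t y(t)t(\bar\sigma)$. Then (1) gives $s(\bar\sigma)>0$, and hence $s_2(\bar\sigma)>0$. Otherwise $\sigma$ leads to a private colour. If the port belongs to a vertex of type $t$, the node of that private colour has at least $x_i(t)$ ports of kind $\bar\sigma$ in $G_i$, and this number is unbounded.

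A node meets at most five frame assertions, so their kinds are not saturated. Therefore all unmatched ports are plain.

Choose a member $G_0$ of the sequence in which each common colour has at least $\kappa$ nodes. Direct each unmatched port to a node of $G_0$ with the colour its kind requires, using distinct nodes for ports of the same kind at the same vertex. This is possible because a vertex has at most $\kappa$ ports of each kind, and at most one if the kind leads to a private colour.

**Step 4: Lifts.** Given a finite nonempty set $X$ and a permutation $\pi_e$ of $X$ for each edge $e$, the *lift* has vertices $(v,x)$. An edge $e$ from $v$ to $v'$ yields the edges from $(v,x)$ to $(v',\pi_e(x))$. The vertex $(v,x)$ inherits the type of $v$ and the destinations of its unmatched ports. It has the same number of ports of each kind as $v$.

Lift $K_0$ with $X=\mathbb Z_3^{E}$, where $E$ is its edge set and $\pi_e$ adds the $e$-th unit vector. The second coordinates of the ends of a lifted edge differ, and their difference determines both $e$ and the direction. So the result $K$ is *simple*: it has no loops and at most one edge between any two vertices. All lifts of simple graphs are simple.

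For $L$ equal to $K$ or an iterated lift of $K$, define the graph $G_0\oplus L$ as follows. Add the vertices of $L$ to $G_0$ as fresh nodes, with the concept names of their colours. Turn every edge and every unmatched port into an assertion.

*Claim: $G_0\oplus L$ is valid.* We show by induction on subconcepts of $S$ that every node satisfies exactly those in its colour. This is clear for concept names and Boolean operators. It holds for nominals because common colours contain none. Consider ${\geq}n\,\rho.C$.

- Let $v$ be a new node, and let $a$ be a node of the same type in some $G_i$. The ports of $v$ with role $\rho$ lead to distinct nodes, by simplicity and the choice in Step 3. For each kind, $v$ and $a$ have equally many ports, or both have at least $\kappa$. So their numbers of $\rho$-neighbours in $C$ are equal, or both are at least $\kappa\geq n$.
- A node $b$ of $G_0$ only gains neighbours. If it gains a $\rho$-neighbour in $C$, the new port at $b$ has a saturated kind. Then some node with the colour of $b$ has more than $\kappa$ $\rho$-neighbours in $C$. So this colour already contains ${\geq}n\,\rho.C$.

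Every colour occurs in a valid graph and hence respects the inclusions of $S$. This proves the claim.

**Step 5: Encoding permutations.** All frame ports of $K$ are matched, and the conditions of Definition 5 depend only on types. So $K$ carries a frame. Let $o$ be a marked vertex, and let $J$ be its connected component with respect to the $\tau$-edges of $K$. By the remark after Definition 5, $J$ contains a connected subgraph with more edges than vertices. Hence $J$ itself has more edges than vertices.

Lift $K$ with a cyclic permutation of $m$ points on one edge of $J$ outside a spanning tree, and the identity elsewhere. The lift of $J$ is connected, and its edges outnumber its vertices by at least $m$. After renaming, we may therefore assume that $J$ has a spanning tree $T$ and distinct edges $e_1,\dots,e_m$ outside $T$.

Take a fresh concept name $L_v$ for each vertex $v$ of $J$. Consider the closed walk from $o$ that follows $T$ to the source of $e_i$, crosses $e_i$, and returns along $T$. Let $\Pi_i$ have one variable for each position of this walk, labelled $L_v$ if the walk is at $v$, and the corresponding role atom for each step. Since $K_0$ is a fixed finite object, these patterns are computable from $m$.

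Given $\pi_1,\dots,\pi_m$ on $X$, let $L$ be the lift with $\pi_i$ on $e_i$ and the identity elsewhere. Let $G$ be $G_0\oplus L$ with the additional assertions $(v,x){:}L_v$ for $v$ in $J$. It is valid. Identify $x\in X$ with $(o,x)$.

If $v$ and $v'$ are adjacent in $J$, then $(v,x)$ has exactly one neighbour labelled $L_{v'}$. So a match of $\Pi_i$ starts in $X$, is determined by its start $x$, and ends in $\pi_i(x)$. Such a match exists for each $x$, which proves (1). Contracting each copy $T\times\{x\}$ proves (2).

In the anchored case, the type of $o$ has a port with a role $\rho$ over $\tau$ that leads to the colour of the hub. Every $(o,x)$ inherits this port, directed to the hub $h$ of $G_0$. So (3) holds with $\rho_0$ the inverse of $\rho$ and $k$ the number of vertices of $J$. ∎

### A.4 Proof for Lemma 1

Let $G'$ be the subgraph of $G$ induced by the $k(l+1)$-ball of $a$. The $kl$-ball $N$ of $a$ is the same in $G$ and $G'$. Each node of $N$ has the same induced $k$-ball in both graphs, so $q(G)$ and $q(G')$ have the same assertions on $N$.

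Output assertions join nodes at input distance at most $k$. Hence the $l$-ball of $a$ lies within $N$ in both results, and the two balls induce the same graph. As $\theta$ is $l$-local, it has the same answers at $a$ in $q(G)$ and $q(G')$. ∎

### A.5 Proof for Proposition 4

We first treat the locally tame case. By Corollary 1, compute a bound $w$ on the treewidth of $k$-balls of valid graphs.

Given a valid $G$ and a node $a$, call a role assertion *inner* if its role name is in $\tau$ and both ends lie in the $k$-ball of $a$. Call it *outer* otherwise. Label the nodes with the following unary predicates:

- the concept names and nominals of $S$ and of the $\theta_i$;
- $U_0,\dots,U_k$ for the nodes at distance $0,\dots,k$ from $a$, with union $U$;
- $X_C$ for each subconcept $C$ of $S$, marking the nodes that satisfy it;
- for each subconcept ${\geq}j\,\rho.C$, predicates recording the number of inner $\rho$-neighbours in $X_C$, capped at $j$;
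- $Y_i$ for the set $\{b : G\models\theta_i(a,b)\}$.

The labels and the inner assertions form a structure of treewidth at most $w$. It satisfies an MSO sentence $\alpha$ saying that:

- $U_0$ has one element, and each $U_j$ is the set of nodes at distance $j$ from it;
- all role assertions have role names in $\tau$ and both ends in $U$;
- the recorded numbers are correct;
- $Y_i$ is the set defined by $\theta_i$ from the element of $U_0$, in the substructure on $U$.

The labels and the outer assertions satisfy a $\mathrm C^2$ sentence $\beta$ saying that:

- no $\tau$-assertion has both ends in $U$, or an end in $U_0\cup\dots\cup U_{k-1}$;
- the nominals are disjoint and have at most one element each, exactly one if they occur in $S$;
- the $X_C$ respect $\top$, concept names, nominals, the Boolean operators and the inclusions of $S$;
- $X_{\geq j\,\rho.C}$ holds exactly where the recorded number plus the number of $\rho$-neighbours in $X_C$ is at least $j$.

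Conversely, take a finite model of $\alpha$ of treewidth at most $w$ and a finite model of $\beta$ with the same census. Identify their elements by a label-preserving bijection. Name each element by its nominal, or by a fresh name if it has none, and let $G$ be the union of the two structures.

The two sets of role assertions are disjoint, so neighbour counts add up. By induction, $X_C$ is the set of nodes satisfying $C$ in $G$, and thus $G$ is valid. By the first condition of $\beta$, the $k$-ball of the element $a$ of $U_0$ is $U$, and its $\tau$-assertions are those of the model of $\alpha$. Locality gives $Y_i=\{b : G\models\theta_i(a,b)\}$.

The required set is therefore obtained by intersecting the census sets from Facts 1 and 2 and reading off $(|Y_1|,\dots,|Y_n|)$.

In the tame case, let $w$ bound the treewidth of $G_\tau$. Let $U$ be the set of all nodes, keep the singleton $U_0$, and drop the conditions on distance layers. All $\tau$-assertions are then inner, and the same argument applies without locality. ∎

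### A.6 Proof for Proposition 5

By Corollary 1, we may apply Proposition 3 with $m=2$, in its anchored form if $(S,\tau)$ is wild. Let $\mathrm{link}(v)$ be the atom $(z,v){:}\rho_0$ in the wild case, and empty otherwise.

Given an instance of Fact 4, take fresh input concept names $\mathit{Root}$, $\mathit{Cell}$, and $T_t$ for each tile $t$. The pattern and the template both contain $z{:}\mathit{Root}$. Each instance of a row below adds a *branch* to the pattern and atoms to the template. Distinct branches share no variable other than $z$.

| Row | For each | Pattern | Template |
|---|---|---|---|
| 1 | (once) | $x{:}\mathit{Cell}$, $\mathrm{link}(x)$ | $(z,x){:}u$, $(x,z){:}e$ |
| 2 | $i\in\{1,2\}$ | $\Pi_i(x,y)$, $y{:}\mathit{Cell}$, $\mathrm{link}(y)$ | $(x,y){:}p_i$, $(x,z){:}e$ |
| 3 | $i\in\{1,2\}$ | $\Pi_i(x,y)$, $\Pi_{3-i}(y,w)$, $\mathrm{link}(x)$ | $(x,w){:}d$ |
| 4 | tile $t$ | $x{:}T_t$, $\mathrm{link}(x)$ | $x{:}\mathit{Tiled}$ |
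| 5 | pair $(t,t')$ forbidden in direction $i$ | $x{:}T_t$, $\Pi_i(x,y)$, $y{:}T_{t'}$, $\mathrm{link}(x)$ | $x{:}\mathit{Bad}$ |

The variables and role atoms of the pattern form a forest. In the wild case they form a tree, so the query is local. We show that some output graph violates $s^*$ if and only if some torus can be tiled.

*From a tiling to a violation.* Given a tiling of $\mathbb Z_n^2$, let $X=\mathbb Z_n^2\cup\{*\}$. Let $\pi_1,\pi_2$ be the two shifts, both fixing $*$. In the graph from Proposition 3, label each point of $\mathbb Z_n^2$ with $\mathit{Cell}$ and its tile, and label $*$ with all $T_t$. Label exactly one node $\mathit{Root}$, namely $h$ in the wild case. The graph remains valid.

Rows 1–3 match at the cells and rows 4–5 match at $*$, so the whole pattern matches. In the result, the $u$-neighbours of the root are the cells. Each cell is $\mathit{Tiled}$, is not $\mathit{Bad}$, and has exactly one neighbour for each of $p_1,p_2,d,e$. So the root violates $s^*$.

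*From a violation to a tiling.* Suppose a node $h$ violates $s^*$ in $q(G)$. Then some match sends $z$ to $h$. As branches share only $z$, every match of one branch with $z=h$ extends to a match of the whole pattern. So the set $Z$ of $u$-neighbours of $h$ consists of all cells $x$ satisfying $\mathrm{link}(x)$ for $z=h$. It is nonempty, and every $x\in Z$ satisfies $\mathit{Ok}$ and has $h$ as an $e$-neighbour.

For $x\in Z$, choose a $p_i$-neighbour $f_i(x)$. It comes from row 2, under a match whose value of $z$ is also an $e$-neighbour of $x$, and hence equals $h$. Thus $f_i(x)\in Z$, and $\Pi_i(x,f_i(x))$ holds in $G$.

By row 3, both $f_1(f_2(x))$ and $f_2(f_1(x))$ are $d$-neighbours of $x$, so they are equal. Since $x$ is $\mathit{Tiled}$, we can choose a tile $t(x)$ with $x{:}T_{t(x)}$ in $G$. Since $x$ is not $\mathit{Bad}$, row 5 shows that $(t(x),t(f_i(x)))$ is allowed in direction $i$.

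Let $Z'$ be the image of $(f_1f_2)^{|Z|}$. Both maps preserve $Z'$ and their composition permutes it, so each of them permutes it. Let $n$ be a common multiple of their orders on $Z'$, and let $x\in Z'$. Then $(i,j)\mapsto t(f_1^if_2^j(x))$ tiles $\mathbb Z_n^2$. ∎

### A.7 Proof for Proposition 6

Compute the test and $\lambda$ from Fact 5. We may assume that the test has $m\geq2$ generators. Let $\ell\geq1$ bound the length of its words, and call a reduced word *short* if its length is at most $\ell$. Take $\Pi_1,\dots,\Pi_m$ from Proposition 3, which applies by Corollary 1.

In any graph, put $f_i(x)=y$ if $\Pi_i(x,y)$ holds and no other pair satisfying $\Pi_i$ starts in $x$ or ends in $y$. The $f_i$ are partial injections, so every reduced word denotes a partial injection. Let $Y_0$ be the set of nodes at which all short words are defined and all checks are passed. Let
$$Y_{j+1}=\{x\in Y_j : w(x)\in Y_j\text{ for all short }w\}.$$
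Choose $n$ with $(1-\lambda)^n\leq\varepsilon$. The query $q$ outputs $A=Y_0$ and $B=Y_0\setminus Y_n$. It is first-order, and it is local because the $\Pi_i$ are paths. If $Y_0\neq\emptyset$, the fraction of conforming targets is $1-|Y_n|/|Y_0|$.

*Suppose the machine does not halt.* Take any graph and any $j$ with $Y_j\neq\emptyset$. Restrict each $f_i$ to the pairs within $Y_j$, and extend it to a permutation of $Y_j$. For $x\in Y_{j+1}$, evaluating a short word at $x$ visits only nodes of $Y_j$. The word therefore has the same value under the permutations, and $x$ passes every check.

Hence $|Y_{j+1}|/|Y_j|$ is at most the sofic value, which is at most $1-\lambda$. It follows that $|Y_n|\leq\varepsilon|Y_0|$ in every graph, and so $\gamma\geq1-\varepsilon$.

*Suppose the machine halts.* The sofic value is 1, and each of the finitely many checks has positive probability. So for every $\delta>0$ there are permutations of a finite set $X$ under which at most $\delta|X|$ points fail some check. In the valid graph given by Proposition 3, we have $Y_0\subseteq X$ and $|X\setminus Y_0|\leq\delta|X|$.

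Let $c$ be the number of short words, including the empty one. Each of them permutes $X$, so $|X\setminus Y_{j+1}|\leq c\,|X\setminus Y_j|$. Thus $|Y_n|\geq(1-c^n\delta)|X|$. Letting $\delta$ tend to 0 gives $\gamma=0$. ∎

### A.8 Proofs for Theorem 1 and Corollary 2

The classification is Corollary 1. For the algorithms, we apply Proposition 4 to formulas $\theta^q$. On local instances of the first two problems, these are local by Lemma 1.

*IsOutputShape.* Take $\theta(x,y)$ to be $y=x\wedge\psi(x)\wedge\neg\phi(x)$. The shape holds in all output graphs if and only if the count 1 does not occur.

*OutputBounds.* Take $y=x\wedge\psi(x)$ and $\rho(x,y)\wedge\phi(y)$. Keep the vectors with first coordinate 1 and project to the second. Emptiness, minimum and supremum of the resulting semilinear set are computable.

*OutputConfidence, in the tame case.* Take $\psi(y)$ and $\psi(y)\wedge\phi(y)$, and keep the vectors $(n_1,n_2)$ with $n_1>0$. If none remains, then $\gamma=1$. Otherwise consider one linear set $v_0+\mathbb Nv_1+\dots+\mathbb Nv_j$ of the result, with nonzero $v_i$. Since $n_2\leq n_1$ throughout, every $v_i$ has a positive first coordinate.

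Each ratio $n_2/n_1$ in this set is a weighted average of the ratios of $v_0,\dots,v_j$. The ratio of $v_0$ is attained, and that of $v_i$ is the limit along $v_0+nv_i$. So $\gamma$ is the least of finitely many computable rationals.

The lower bounds for IsOutputShape are Proposition 5. They carry over to OutputBounds, because $\psi\sqsubseteq\phi$ holds in all output graphs exactly when no output node satisfies $\psi\wedge\neg\phi$. The last statement of the theorem is Proposition 6, applied with a positive rational at most $\varepsilon$.

For Corollary 2, decide the finitely many flat shapes without numbers by IsOutputShape. For each flat target $\psi$, role $\rho$ and filler $E$, solve OutputBounds. Add $\psi\sqsubseteq{\geq}n\,\rho.E$ for the minimum $n$, and $\psi\sqsubseteq{\leq}n'\,\rho.E$ for the supremum $n'$ if it is finite. If $\psi$ has no instance in any output graph, use $n=1$ and $n'=0$. These shapes hold in all output graphs and entail every other number restriction on $(\psi,\rho,E)$ that does. ∎
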